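# Local Contrast Changes and Convex Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct an explicit convex regularizer whose cones of linearity are exactly the cones of local contrast changes defined by the tree of shapes. Equivalently, the trees of shapes on a box of $n$ pixels are the faces of a simple polytope of dimension $n-1$. The same formula covers contour trees on simply connected meshes, and it realizes the associahedron of any connected graph with integer coordinates smaller than $3n^3$. On a square grid, the ratio between the width of the polytope and its shortest edge is of order $n^2$, and we prove that this order is optimal. A polytope still exists for the Reeb graphs of injective functions on any finite connected simplicial complex. On some planar domains with holes, however, the ratio must be exponential in $n$.

**Keywords** Tree of shapes, contour tree, Reeb graph, isotonic regression, total variation, submodular function, graph associahedron.

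## 1 Introduction

Level lines and convex regularizers are two common ways to describe the geometry of an image. Total variation connects them only partly: it adds up the lengths of the level lines, but ignores which pieces belong to the same line.

### 1.1 A regularizer for the tree of shapes

Let $\Omega$ be a grid of $n$ pixels with edge set $E$. Weiss, Escande, Bathie and Dong [1] compare an image with a reference $u_1:\Omega\to\mathbb R$ by projecting it on one of three cones

$$\mathcal U_{glo}(u_1)\subseteq\mathcal U_{loc1}(u_1)\subseteq\mathcal U_{loc2}(u_1).$$

The first preserves the order between all pixels, and the last the order between adjacent pixels. The middle one preserves the order along the tree of shapes [2–4].

The two outer cones are defined by the signs of a fixed list of differences. They are therefore the cones of linearity of

$$\sum_{\{x,y\}\subseteq\Omega}|u(x)-u(y)|\qquad\text{and}\qquad TV(u)=\sum_{xy\in E}|u(x)-u(y)|.$$

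In geometric terms, they are the normal cones of two polytopes, a permutohedron and a zonotope. For the middle cone, the pairs of pixels to be compared depend on $u_1$. We ask the following question.

*Is there a polytope whose normal cones are exactly the cones $\mathcal U_{loc1}$?*

We show that there is one. Its support function is

$$J(u)=\sum_{Q}\sum_{x\in Q}\Big(u(x)-\min_Q u\Big)\;-\;V(u)\;+\;\frac1{n^2}\sum_{\{x,y\}\subseteq\Omega}d_u(x,y). \tag{1}$$

Here $Q$ runs over the edges and unit squares of the grid. Each edge of the tree of shapes has a length, equal to its gray level jump. Then $V(u)$ is the total length of the tree, a discrete form of Kronrod's linear variation [5], and $d_u$ is the distance in the tree.

### 1.2 Potential applications

*Prescribing level lines* A Bregman distance of $J$ vanishes exactly on $\mathcal U_{loc1}(u_1)$. It is an exact penalty for the isotonic regression of [1] (Proposition 2).

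*Denoising* When $J$ is used for denoising, the data leading to any given tree form a convex set with nonempty interior. This fails for total variation (Proposition 3).

*Polyhedral combinatorics* The formula gives realizations of graph associahedra with polynomially bounded integer coordinates (Corollary 1).

### 1.3 Conditioning and topology

We measure such a polytope by the ratio of its width to its shortest edge. On a square grid, (1) is optimal up to a constant factor (Theorem 2). On a mesh with holes, trees are replaced by Reeb graphs. We prove that those of injective functions are still the vertices of a polytope (Theorem 3), but that an exponential ratio can be unavoidable (Theorem 4).

## 2 Existing approaches

To the best of our knowledge, the question has not been considered for trees of shapes, contour trees or Reeb graphs. We review the closest works below.

### 2.1 Total variation and submodular functions

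In the continuous plane, the extreme points of the total variation ball are normalized indicators of simple sets [6]. Duval [7] studied its faces with the help of trees of shapes. Bregman distances of total variation have been used to align edges between color channels [8]. Bach [9] designed priors on level sets from submodular functions, and $J$ is of this general type.

No weighted or nonlocal total variation answers our question, even on a $3\times3$ grid (see the end of Appendix C).

### 2.2 Graph associahedra

The trees formed by the components of the *upper* level sets alone are the faces of the graph associahedron of Carr and Devadoss [10]. Its standard realizations are due to Devadoss [11] and Postnikov [12], and all realizations of its fan are described in [13]. Pilaud [14] constructed two-sided analogues when the underlying graph is a tree, by deleting facets of the permutohedron. Deleting facets does not work for all graphs, even in the one-sided case [15].

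### 2.3 Convex rank tests

Fans made of cones of isotonic functions are called convex rank tests in [16]. Such a fan need not come from a polytope, even when all its orders are trees [16, Section 4]. The tree structure alone thus does not settle the question.

## 3 A polytope for the trees of shapes

### 3.1 Definitions

Let $G=(\Omega,E)$ be a connected graph with $n\ge2$ vertices, called pixels. We fix a family of *cells*. These are connected sets of at least two pixels, and every edge is a cell. In Sections 3 and 5 we assume:

**(H)** Every cycle of $G$ is a sum modulo 2 of cycles, each contained in a cell.

A set is *∗-connected* if it is connected for the relation "lying in a common cell". Three examples satisfy (H).

- *Images.* $\Omega$ is a box of $\mathbb Z^d$ with sides of at least two pixels, and the cells are the edges and unit cubes. For $d=2$ we get the usual 4- and 8-connectedness.
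- *Meshes.* The cells are the edges and triangles of a simply connected simplicial complex. This gives contour trees [17].
- *Graphs.* $G$ is any connected graph, and the cells are the edges and $\Omega$.

We write $S+a$ for $S\cup\{a\}$, and $\partial S$ for the set of edges with exactly one end in $S$. We say that $S$ *cuts* a set meeting both $S$ and $S^c$. Let

$$\ell(S)=\sum_{Q\text{ cut by }S}|Q\cap S|=\sum_Q\big(|Q\cap S|-|Q|\,\mathbb 1_{Q\subseteq S}\big), \tag{2}$$

where $Q$ runs over the cells.

**Definition 1 (Simple sets)** A nonempty set $A\subsetneq\Omega$ is *simple* if it is connected and $A^c$ is ∗-connected. We let $\partial^+A$ be the set of pixels of $A$ sharing a cell with $A^c$, and $\partial^-A$ the set of pixels of $A^c$ adjacent to $A$. For $S\subseteq\Omega$, set

$$\mathcal L(S)=\{A\text{ simple}:\ \partial^+A\subseteq S,\ \partial^-A\cap S=\emptyset\}.$$

In words, $\mathcal L(S)$ contains the bright side of each boundary line of $S$.

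**Lemma 1** *Let $C$ be a component of $S$ and $D$ a ∗-component of $S^c$, joined by at least one edge. There is a unique set $A=A(C,D)\supseteq C$ such that $\partial A$ is the set of edges between $C$ and $D$. Moreover:*

1. *$A$ cuts no component of $S$ and no ∗-component of $S^c$. Every cell $Q$ cut by $A$ meets $D$ and satisfies $Q\cap A=Q\cap C$.*
2. *The sets $A(C,D)$ are exactly the members of $\mathcal L(S)$.*
3. *$\ell(S)=\sum_{A\in\mathcal L(S)}\ell(A)$.*

### 3.2 The fan of local contrast changes

For an image $u$ and a simple set $A$, let

$$\gamma_A(u)=\Big(\min_{\partial^+A}u-\max_{\partial^-A}u\Big)_+,\qquad\mathcal L(u)=\{A:\gamma_A(u)>0\}.$$

The number $\gamma_A(u)$ is the length of the interval of levels $t$ for which $A\in\mathcal L(\{u\ge t\})$. By Lemma 1, the sets $\partial A$ with $A\in\mathcal L(S)$ partition $\partial S$, with matching orientations. Integrating over the levels gives

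$$u=c+\sum_A\gamma_A(u)\mathbb 1_A,\qquad TV(u)=\sum_A\gamma_A(u)|\partial A|, \tag{3}$$

for some constant $c$.

This is the decomposition of $u$ into shapes. Indeed, the sets $A(C,D)^c$ are the ∗-components of $C^c$, and the sets $A(C,D)$ are the components of $D^c$. We fill holes with respect to a fixed pixel $x_\infty$, as in [4]. The shapes other than $\Omega$ are then the sets $A\in\mathcal L(u)$ avoiding $x_\infty$, with sign $+$, and the complements of the others, with sign $-$. We thus identify the signed tree of shapes with $\mathcal L(u)$, and the cone of [1] is

$$\mathcal U_{loc1}(u)=\Big\{c+\sum_{A\in\mathcal L(u)}\gamma_A\mathbb 1_A:\ c\in\mathbb R,\ \gamma_A\ge0\Big\}. \tag{4}$$

**Proposition 1** *If $v$ is written as in (4), then $\gamma_A(v)=\gamma_A$ for $A\in\mathcal L(u)$, and $\gamma_A(v)=0$ otherwise. Modulo constants, the cones $\mathcal U_{loc1}$ form a complete simplicial fan whose rays are generated by the indicators of the simple sets.*

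Lemma 1 and this reconstruction property are essentially classical on grids [3,4]. Appendix A proves them under (H). The next lemma describes how a tree changes across a wall of the fan. It extends the exchange relation for graph associahedra [13, Proposition 2.5] and is proved in Appendix B.

**Lemma 2 (Exchange)** *Let $\mathcal F\cup\{A\}$ and $\mathcal F\cup\{B\}$ generate two adjacent maximal cones. Let $U_1,\dots,U_\alpha$ be the components of $A\cap B$, and $D_1,\dots,D_\beta$ the ∗-components of $(A\cup B)^c$, with $\alpha,\beta\ge0$. Then:*

1. *The common wall spans a hyperplane $\{u(a)=u(b)\}$, with $a\in A\setminus B$ and $b\in B\setminus A$.*
2. *$A\cup B$ is connected and $A^c\cup B^c$ is ∗-connected.*
3. *All the sets $U_i$ and $D_j^c$ belong to $\mathcal F$.*

### 3.3 The regularizer

We define

$$w(A)=\ell(A)-1+\frac{|A||A^c|}{n^2},\qquad J(u)=\sum_A w(A)\gamma_A(u).$$

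This agrees with (1). The first term follows by integrating Lemma 1(3) over the levels. For the other two, $V(u)$ is the sum of all the $\gamma_A(u)$, and $d_u(x,y)$ is their sum over the sets separating $x$ from $y$.

**Theorem 1** *Assume (H). The function $J$ is convex. It is the support function of*

$$\Pi=\{p\in\mathbb R^\Omega:\ \langle p,\mathbb 1_\Omega\rangle=0,\ \langle p,\mathbb 1_A\rangle\le w(A)\text{ for all simple }A\},$$

*and the following hold.*

1. *$\Pi$ is a simple polytope of dimension $n-1$ whose normal cones are exactly the cones $\mathcal U_{loc1}$. Its faces of codimension $m$ are in bijection with the signed trees of shapes with $m$ edges.*
2. *Every edge vector of $\Pi$ has the form $\delta(\mathbb 1_a-\mathbb 1_b)$ with $\delta\ge2/n^2$.*
3. *The vertices of $n^2\Pi$ are integer. On $\Pi$, the coordinate $p(x)$ ranges over an interval containing $0$, of length at most $\sum_{Q\ni x}|Q|$.*

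*Proof* We use the wall-crossing criterion ([18], see also [13, Proposition 1.1]). Consider a complete simplicial fan with ray generators $r$ and heights $h(r)$. For two adjacent maximal cones, write the linear dependence between their generators, with positive coefficients on the two exchanged ones. The fan is the normal fan of $\{p:\langle p,r\rangle\le h(r)\ \forall r\}$ if and only if replacing each $r$ by $h(r)$ always gives a positive number.

By Lemma 2, the dependence here is

$$\mathbb 1_A+\mathbb 1_B-\sum_i\mathbb 1_{U_i}-\sum_j\mathbb 1_{D_j^c}=1-\beta.$$

For a set function $f$, we therefore put $\delta_f=f(A)+f(B)-\sum_if(U_i)-\sum_jf(D_j^c)$. Let $X=A\setminus B$ and $Y=B\setminus A$, which are nonempty. We examine the three terms of $w$.

*Length.* By Proposition 1, $\mathcal L(A\cap B)=\{U_i\}$ and $\mathcal L(A\cup B)=\{D_j^c\}$. Lemma 1(3) and (2) give

$$\delta_\ell=\ell(A)+\ell(B)-\ell(A\cap B)-\ell(A\cup B)=\sum_{\substack{Q\subseteq A\cup B\\ Q\text{ meets }X\text{ and }Y}}|Q|\ \ge0.$$

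If $\alpha=0$, then $X\cup Y=A\cup B$ is connected, so an edge joins $X$ to $Y$. If $\beta=0$, then $A\cup B=\Omega$ and $X\cup Y=A^c\cup B^c$ is ∗-connected, so a cell meets $X$ and $Y$. Hence $\delta_\ell\ge2$ whenever $\alpha\beta=0$.

*Constant.* The term $-1$ contributes $\alpha+\beta-2$.

*Area.* For $\kappa(A)=|A||A^c|$, counting pairs of pixels gives

$$\delta_\kappa=2|X||Y|-\sum_{i\ne i'}|U_i||U_{i'}|-\sum_{j\ne j'}|D_j||D_{j'}|.$$

We now have $\delta_w=(\delta_\ell+\alpha+\beta-2)+\delta_\kappa/n^2$. If $\alpha,\beta\le1$, the bracket is nonnegative and $\delta_\kappa\ge2$. Otherwise the bracket is at least $1$ and $\delta_\kappa\ge2-n^2$. In both cases

$$\delta_w\ge2/n^2.$$

This proves item 1. The support function of $\Pi$ is linear on each cone and equals $w(A)$ at $\mathbb 1_A$, so it is $J$.

The vertices associated with the two cones differ by a multiple of $\mathbb 1_a-\mathbb 1_b$. Taking the scalar product with $\mathbb 1_A$ shows that this multiple is $\delta_w$, which proves item 2.

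Near an injective image, each $\gamma_A$ is either zero or a difference of two coordinates. The vertices are the gradients of $J$ at such images, so those of $n^2\Pi$ are integer. Finally, $0<w\le\ell$ on simple sets. Thus $0\in\Pi$, and the range of $p(x)$ has length

$$J(\mathbb 1_x)+J(-\mathbb 1_x)\le\ell(\{x\})+\ell(\Omega\setminus\{x\})=\sum_{Q\ni x}|Q|.\qquad\square$$

### 3.4 Conditioning analysis

Let $P$ be a polytope whose edge vectors have the form $\delta(\mathbb 1_a-\mathbb 1_b)$ with $\delta>0$. Let $\mu(P)$ be the smallest such $\delta$, and let $W(P)$ be the largest width of $P$ along a coordinate axis. We set

$$\operatorname{cond}(P)=W(P)/\mu(P).$$

This compares the influence of one pixel on the regularizer with its weakest kink. If $P$ has integer vertices, then $W(P)\ge\operatorname{cond}(P)$.

On a square grid, the ratio is $4$ for total variation and $n-1$ for the permutohedron. The tree model lies between these two, yet it requires a larger ratio than either.

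**Theorem 2** *Consider the $N\times N$ grid, with $N\ge3$ and $n=N^2$. Then $\operatorname{cond}(\Pi)\le12n^2$. Every polytope $P$ whose normal cones are the cones $\mathcal U_{loc1}$ satisfies*

$$\operatorname{cond}(P)\ge(N-1)^2\Big\lfloor\frac{(N-1)^2}4\Big\rfloor\sim\frac{n^2}4.$$

The proof is given in Appendix C.

### 3.5 Comparison with known realizations

In the third example of Section 3.1, $\mathcal L(S)$ consists of the components of $S$, for $S\ne\Omega$. The fan is then that of the graph associahedron, and $\sum_{Q\ni x}|Q|<3n$.

**Corollary 1** *The associahedron of any connected graph on $n\ge2$ vertices has a realization with its usual normal fan and with integer coordinates of absolute value less than $3n^3$.*

The heights in [11] are powers $3^{|A|}$. Those in [12] count connected subgraphs, of which a square grid has exponentially many. We are not aware of an earlier polynomial bound valid for all graphs. Our area term is, up to scaling, the height function of the permutohedron used in [14]. The other two terms compensate for its negative contributions when $\alpha\ge2$ or $\beta\ge2$.

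## 4 A polytope for the Reeb graphs

### 4.1 Definitions

We now drop (H). Let $K$ be a finite connected simplicial complex with vertex set $\Omega$. For $S\subseteq\Omega$, join two edges of $\partial S$ when they lie in a common triangle. The resulting classes are the *contours* of $S$. Each contour $\Gamma$ comes with its set $\Gamma^+$ of endpoints in $S$ and its set $\Gamma^-$ of other endpoints.

A triangle with an edge in $\Gamma$ has all its vertices in $\Gamma^+\cup\Gamma^-$. Hence $\Gamma$ is a contour of another set $S'$, with the same orientation, if and only if

$$\Gamma^+\subseteq S'\quad\text{and}\quad\Gamma^-\cap S'=\emptyset. \tag{5}$$

Let $u$ be injective. The contours of its upper level sets describe the components of the regular level sets of its piecewise linear extension. Its *Reeb graph*, augmented with all vertices, is the directed multigraph on $\Omega$ with one arc for each of these contours. The arc goes from the lowest vertex of $\Gamma^-$ to the... more precisely, it starts at the highest vertex of $\Gamma^-$ and ends at the lowest vertex of $\Gamma^+$.

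**Definition 2 (Local contrast changes on a Reeb graph)** The cone $\mathcal U_K(u)$ is the set of images that are nondecreasing along the arcs of the Reeb graph of $u$.

Each edge of $\Gamma$ maps to a directed path of the Reeb graph passing through the arc of $\Gamma$. So for $v\in\mathcal U_K(u)$, the two ends of this arc attain $\max_{\Gamma^-}v$ and $\min_{\Gamma^+}v$. It follows that

$$\mathcal U_K(u)=\Big\{v:\ \max_{\Gamma^-}v\le\min_{\Gamma^+}v\ \text{ for every contour }\Gamma\text{ of }u\Big\}. \tag{6}$$

### 4.2 Constructing the polytope

Let $a\ne b$. A *strip* of length $m\ge1$ from $a$ to $b$ is a sequence of distinct edges $e_1,\dots,e_m$ avoiding $a$ and $b$, such that

$$\tau_0=e_1+a,\qquad\tau_i=e_i\cup e_{i+1}\ \ (0<i<m),\qquad\tau_m=e_m+b$$

are triangles of $K$. When $ab$ is an edge, the empty sequence is a strip of length $0$ from $a$ to $b$.

For a strip $\sigma$, let $\psi_\sigma(S)=1$ if $S$ cuts $\{a,b\}$ and every $e_i$, and $\psi_\sigma(S)=0$ otherwise. Let $M$ be the number of strips and choose $0<\epsilon<1/M$. We set

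$$F_K(S)=\sum_\sigma\epsilon^{\operatorname{length}(\sigma)}\psi_\sigma(S),\qquad J_K(u)=\int_{\mathbb R}F_K(\{u\ge t\})\,dt.$$

**Theorem 3** *For any finite connected simplicial complex $K$ with at least two vertices, $J_K$ is the support function of a polytope. The normal cones at its vertices are exactly the cones $\mathcal U_K(u)$ with $u$ injective. Its vertices are in bijection with the Reeb graphs of injective images.*

### 4.3 The cost of holes

The weights in $F_K$ decay exponentially. In general, a loss of this kind cannot be avoided.

**Theorem 4** *For every $k\ge1$, there is a triangulated planar domain $K$ with $k$ holes and $n=6k+3$ vertices such that every polytope $P$ whose maximal normal cones are the cones $\mathcal U_K(u)$ satisfies*

$$\operatorname{cond}(P)\ge2^{k+1}-2.$$

Both theorems are proved in Appendix D. Filling each hole of this domain with two triangles gives a disk of bounded degree. For that disk, Theorem 1 yields a ratio $O(n^2)$.

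## 5 Some properties of the regularizer

### 5.1 Exact penalization

**Proposition 2** *Assume (H). Let $u_1$ be an image and let $p$ lie in the relative interior of $\partial J(u_1)$. The Bregman distance $D_p(u)=J(u)-\langle p,u\rangle$ is nonnegative and vanishes exactly on $\mathcal U_{loc1}(u_1)$. For every $u_0$ and all sufficiently large $\lambda$, the minimizer of*

$$\tfrac12\|u-u_0\|_2^2+\lambda D_p(u)$$

*is the projection $u^\star$ of $u_0$ on $\mathcal U_{loc1}(u_1)$.*

*Proof* The image $u_1$ lies in the relative interior of its cone, so this cone is the normal cone of $\Pi$ at $p$. This is the first claim.

The residual $u_0-u^\star$ is orthogonal to $u^\star$. It belongs to the polar cone, which is generated by $\Pi-p$. For large $\lambda$, the point $q=p+(u_0-u^\star)/\lambda$ thus lies in $\Pi$ and satisfies $\langle q,u^\star\rangle=J(u^\star)$. Hence $q\in\partial J(u^\star)$, which is the optimality condition. $\square$

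### 5.2 Stability of the denoised tree

A *node* of the tree of $u$ is a maximal set of pixels cut by no member of $\mathcal L(u)$. It may be disconnected, as in [1, Fig. 3].

**Proposition 3** *Assume (H), and fix $\lambda>0$ and an image $u_1$. The set of data $f$ for which the minimizer of $\frac12\|u-f\|_2^2+\lambda J(u)$ has the signed tree of $u_1$ is convex and has nonempty interior. If $J$ is replaced by $TV$ and this tree has a disconnected node, the set has measure zero.*

*Proof* The optimality condition is $f\in u+\lambda\partial J(u)$. The set is therefore $\operatorname{ri}\mathcal U_{loc1}(u_1)+\lambda\partial J(u_1)$. These two convex sets span complementary directions, which proves the first claim.

For $TV$, the data space splits in the same way into finitely many pieces $\operatorname{ri}\mathcal U_{loc2}(v)+\lambda\partial TV(v)$. Call flat zone a maximal connected set on which an image is constant. Each flat zone lies in a single node, so a disconnected node forces two flat zones to share their value. This confines $f$ to finitely many hyperplanes in each piece. $\square$

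### 5.3 Computation

On a two-dimensional grid, (1) is evaluated in $O(n)$ operations once the tree is known. Since $J$ is the Lovász extension of the submodular function $S\mapsto J(\mathbb 1_S)$, its proximal operator reduces to polynomially many submodular minimizations [19]. We have not designed a fast dedicated algorithm, nor evaluated $J$ on real images.

## A Proofs of the decomposition results

We first prove Lemma 1. The use of the cycle space follows Timár [20].

*Proof* Let $\Gamma$ be the set of edges between $C$ and $D$, and let $Q$ be a cell. If $Q$ misses $D$, it contains no edge of $\Gamma$. If $Q$ meets $D$, then $Q\setminus S\subseteq D$, so the edges of $\Gamma$ in $Q$ are the edges of $\partial C$ in $Q$.

In both cases, every cycle in $Q$ has an even number of edges in $\Gamma$. By (H), so does every cycle of $G$. Hence $\Gamma=\partial A$ for a set $A$, unique up to complement. No component of $S$ contains an edge of $\Gamma$, so none is cut, and we choose $A\supseteq C$.

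Cells are connected. A cell missing $D$ is therefore not cut by $A$. On a cell meeting $D$, the function $\mathbb 1_A-\mathbb 1_C$ is constant modulo 2. If such a cell is cut, it must meet $C$, and so $Q\cap A=Q\cap C$. In particular, $A$ never separates two pixels of $S^c$ in a common cell. This proves item 1, together with

$$D\subseteq A^c,\qquad\partial^+A\subseteq C,\qquad\partial^-A\subseteq D.$$

A path starting in $A$ reaches $C$ before leaving $A$, so $A$ is connected. A path starting in $A^c$ reaches $D$ before leaving $A^c$, so $A^c$ is ∗-connected. Thus $A\in\mathcal L(S)$.

Conversely, let $B\in\mathcal L(S)$. By definition, $B$ cuts no component of $S$ and no ∗-component of $S^c$. An edge of $\partial B$ thus gives a pair $C\subseteq B$ and $D\subseteq B^c$. Put $A=A(C,D)$. The connected set $B$ meets $A$ and avoids $\partial^-A$, so $B\subseteq A$. The ∗-connected set $B^c$ meets $A^c$ and avoids $\partial^+A$, so $B^c\subseteq A^c$. This proves item 2.

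A cell inside $S$ is cut by no member of $\mathcal L(S)$. Any other cell $Q$ meets exactly one $D$, and each $C$ meeting $Q$ is joined to $D$ by an edge of $Q$. The sets $Q\cap A$, for $A\in\mathcal L(S)$ cutting $Q$, therefore partition $Q\cap S$. This proves item 3. $\square$

We now prove Proposition 1.

*Proof* Let $A,B\in\mathcal L(u)$. We claim that

$$\mathbb 1_B(x)\ge\mathbb 1_B(y)\quad\text{for all }x\in\partial^+A,\ y\in\partial^-A. \tag{7}$$

Write $A=A(C,D)\in\mathcal L(S)$ and $B\in\mathcal L(S')$, where $S$ and $S'$ are upper level sets of $u$. Suppose that $x\notin B$ and $y\in B$.

- If $S'\subseteq S$, then $B$ does not cut $D$, so $D\subseteq B$. The pixel $x$ shares a cell with some $z\in D$. Then $z\in\partial^+B\subseteq S$, a contradiction.
- If $S\subseteq S'$, then $B$ does not cut $C$, so $C\cap B=\emptyset$. The pixel $y$ has a neighbor $z\in C$. Then $z\in\partial^-B\cap S'$, a contradiction.

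This proves (7). The inequality is strict for $B=A$, so $\gamma_A(v)\ge\gamma_A$ for all $A\in\mathcal L(u)$. On the other hand, (3) and the triangle inequality give

$$\sum_{A\text{ simple}}\gamma_A(v)|\partial A|=TV(v)\le\sum_{A\in\mathcal L(u)}\gamma_A|\partial A|.$$

The first claim follows.

The coefficients in (4) are thus unique. Splitting a linear dependence into its positive and negative parts shows that the generators are independent modulo constants. Every subfamily of $\mathcal L(u)$ is of the form $\mathcal L(v)$, and $v\in\mathcal U_{loc1}(u)$ if and only if $\mathcal L(v)\subseteq\mathcal L(u)$. The cones are therefore closed under taking faces, and any two meet along a common face. They cover the space by (3). Finally, $\mathcal L(\mathbb 1_A)=\{A\}$ for every simple $A$. $\square$

## B Proof of the exchange lemma

*Proof* The family $\mathcal L$ is constant near an injective image, so the relative interior of the wall contains no such image. Being convex, it lies in a single hyperplane $\{u(a)=u(b)\}$, which it spans. Choose $u$ in this relative interior with no other tie, and let $S=\{u>u(a)\}$. Then $\mathcal L(u)=\mathcal F$ contains $\mathcal L(S)$ and $\mathcal L(S+a+b)$.

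For small $\eta>0$, the images $u+\eta\mathbb 1_a$ and $u+\eta\mathbb 1_b$ lie inside the two cones, say in this order. The only new level set of the first is $S+a$. Hence $A$ belongs to $\mathcal L(S+a)$, but not to $\mathcal L(S)$ or $\mathcal L(S+a+b)$. With the same argument for $B$, we get

$$a\in\partial^+A\cap\partial^-B,\qquad b\in\partial^-A\cap\partial^+B,$$

$$\partial^+A\cup\partial^+B\subseteq S+a+b,\qquad(\partial^-A\cup\partial^-B)\cap S=\emptyset. \tag{8}$$

This gives item 1. The pixel $b\in B$ is adjacent to $A$, and $a\in B^c$ shares a cell with $A^c$. This gives item 2.

Let $U=U_i$. The set $(A\cap B)^c$ is ∗-connected and every component of $A\cap B$ is adjacent to it, so $U$ is simple. A cell cut by $U$ is connected, hence it contains a pixel outside $A\cap B$. Thus $\partial^+U\subseteq\partial^+A\cup\partial^+B$. A pixel of $\partial^-U$ lies outside $A\cap B$, so $\partial^-U\subseteq\partial^-A\cup\partial^-B$. Since $a,b\notin U$, (8) gives $U\in\mathcal L(S)$.

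Let $D=D_j$. A path leaving any $D_{j'}$ first enters the connected set $A\cup B$, so $D^c$ is simple. A pixel outside $D$ that shares a cell with $D$ lies in $A\cup B$. Hence $\partial^+(D^c)\subseteq\partial^+A\cup\partial^+B$ and $\partial^-(D^c)\subseteq\partial^-A\cup\partial^-B$. Since $a,b\notin D$, (8) gives $D^c\in\mathcal L(S+a+b)$. $\square$

## C Proof of the conditioning bounds on the grid

We first recall standard facts [19,21]. A *chamber* is the closure of the set of images with a prescribed strict order of values. For a set function $F$ vanishing on $\emptyset$ and $\Omega$, and distinct $a,b\notin S$, put

$$\delta F(a,b\,|\,S)=F(S+a)+F(S+b)-F(S)-F(S+a+b).$$

The Lovász extension $\int F(\{u\ge t\})\,dt$ is linear on each chamber. Its gradient has $x$-coordinate $F(S+x)-F(S)$, where $S$ is the set of pixels above $x$. Exchanging two consecutive pixels $a,b$ lying just below $S$ changes the gradient by $\pm\delta F(a,b|S)(\mathbb 1_a-\mathbb 1_b)$. The extension is convex if and only if all these $\delta F$ are nonnegative.

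Now let $P$ be a polytope whose maximal normal cones are unions of chambers. Translate it into $\{\langle p,\mathbb 1_\Omega\rangle=0\}$. Its support function $h$ is the Lovász extension of $F(S)=h(\mathbb 1_S)$, and the gradients are its vertices. Therefore:

**(F)** $\delta F(a,b|S)=0$ if the two chambers of the exchange lie in the same normal cone, and $\delta F(a,b|S)\ge\mu(P)$ otherwise.

We can now prove Theorem 2.

*Proof* A pixel lies in at most four edges and four squares. Theorem 1 gives $W(\Pi)\le24$ and $\mu(\Pi)\ge2/n^2$, hence the upper bound.

For the lower bound, let $c$ be the bottom pixel of a middle column. Let $X$ and $Y$ be the sets of pixels to the left and right of this column, without the top row. Then $|X||Y|$ is the announced bound.

Enumerate $X=\{x_1,x_2,\dots\}$ and $Y=\{y_1,y_2,\dots\}$ row by row from the bottom, moving away from the middle column in each row. Set

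$$Z_{ij}=\{c,x_1,\dots,x_i,y_1,\dots,y_j\}.$$

Each $Z_{ij}$ is connected, and its complement is connected through the top row. So $Z_{ij}$ is simple.

Take $i,j\ge1$ and $S=Z_{i-1,j-1}$. By looking at level sets,

$$\mathcal L(\mathbb 1_{S+x_i}+\mathbb 1_{S+y_j})=\{S,Z_{ij}\}.$$

By Proposition 1, the simple sets $S+x_i$ and $S+y_j$ cannot be generators of a common cone. Thus (F) gives $\delta F(x_i,y_j|S)\ge\mu(P)$. The sum over $i$ and $j$ telescopes:

$$|X||Y|\,\mu(P)\le F(X+c)+F(Y+c)-F(\{c\})-F\big((X\cup Y)+c\big). \tag{9}$$

Since $h$ is sublinear, $F(X+c)\le F(X)+h(\mathbb 1_c)$, and likewise for $Y$. Since $\mathcal L(X\cup Y)=\{X,Y\}$, we also have

$$F(X)+F(Y)=F(X\cup Y)\le F\big((X\cup Y)+c\big)+h(-\mathbb 1_c).$$

The right side of (9) is therefore at most $h(\mathbb 1_c)+h(-\mathbb 1_c)\le W(P)$. $\square$

In this example, $\delta F(x_1,y_1|\emptyset)=0$ while $\delta F(x_1,y_1|\{c\})>0$. For a weighted total variation, $\delta F(a,b|S)$ does not depend on $S$. This justifies the claim in Section 2.1.

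## D Proofs of the results on Reeb graphs

Call $(a,b\,|\,S)$ *linked* if $S$ cuts all the edges $e_i$ of some strip from $a$ to $b$. This notion is symmetric in $a$ and $b$. We need the following preparatory lemma.

**Lemma 3** *The triple $(a,b|S)$ is linked if and only if some contour $\Gamma$ of $S+a$ has $a\in\Gamma^+$ and $b\in\Gamma^-$. In that case $\delta F_K(a,b|S)>0$. Otherwise $\delta F_K(a,b|S)=0$.*

*Proof* If $ab$ is an edge, both conditions hold, so assume it is not. The edges of a strip cut by $S$ lie in one contour of $S+a$. The second cut edges of $\tau_0$ and $\tau_m$ lie in this contour too, and they contain $a$ and $b$ respectively. Conversely, take a shortest chain in $\Gamma$ from an edge containing $a$ to an edge containing $b$. Its inner edges form a strip cut by $S$.

We now compute $\delta F_K(a,b|S)$ for any pair $a,b$. A strip with ends $a,b$ has $\delta\psi_\sigma=2$ if $S$ cuts all its edges, and $\delta\psi_\sigma=0$ otherwise.

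Let $\sigma$ be a strip of length $m$ with another pair of ends, and suppose that $\delta\psi_\sigma(a,b|S)\ne0$. Then $a$ and $b$ are vertices of $\sigma$, so $m\ge1$. Moreover, $S$ cuts every $e_i$ avoiding $a$ and $b$. Up to exchanging $a$ and $b$, choose $i\le j$ with $a\in\tau_i$, $b\in\tau_j$ and $j-i$ minimal.

If $i=j$, then $ab$ is an edge. If $i<j$, minimality shows that $e_{i+1},\dots,e_j$ avoid $a$ and $b$, so they form a strip from $a$ to $b$ cut by $S$. Its length is less than $m$, since otherwise $a$ and $b$ would be the ends of $\sigma$. In both cases, the triple is linked by a strip strictly shorter than $\sigma$.

All the terms thus vanish for a triple that is not linked. For a linked triple, let $m_0$ be the least length of a linking strip. Since $|\delta\psi_\sigma|\le2$,

$$\delta F_K(a,b|S)\ge2\epsilon^{m_0}-2M\epsilon^{m_0+1}>0.\qquad\square$$

We now prove Theorem 3.

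*Proof* By Lemma 3, $J_K$ is convex, so it is the support function of a polytope.

An exchange that is not linked preserves the contours of the image. Indeed, it only replaces the level set $S+a$ by $S+b$. By Lemma 3 and (5), every contour of either set is a contour of $S$ or of $S+a+b$.

Let $u$ be injective and let $\mathcal N$ be the maximal normal cone containing it. Both $\mathcal N$ and $\mathcal U_K(u)$ are convex unions of chambers, so it suffices to compare their injective elements. Let $v$ be injective. After perturbing $v$ within its chamber, the segment $[u,v]$ performs one exchange at a time.

If $v\in\mathcal N$, the gradient is constant along the segment, so no exchange is linked. Then $v$ has the same contours as $u$, and $v\in\mathcal U_K(u)$ by (6).

If $v\in\mathcal U_K(u)$, suppose that some exchange is linked, and consider the first one. Just before it, the contours are those of $u$. By Lemma 3, the exchange violates an inequality in (6), which contradicts convexity. So no exchange is linked, and $v\in\mathcal N$.

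Hence $\mathcal N=\mathcal U_K(u)$. Its injective elements have the same contours. Their arcs have the same ends, by the observation preceding (6). They thus have the same Reeb graph, and this graph determines the cone. $\square$

Finally, we prove Theorem 4. The argument is a binary counter, in the spirit of Klee and Minty [22].

*Proof* Take a row of $k$ squares with top corners $t_0,\dots,t_k$ and bottom corners $s_0,\dots,s_k$. Attach a triangle $yt_0s_0$ on the left. In square $j$, make a diamond-shaped hole with west, east, south and north corners $x_j,z_j,t_j',s_j'$. Triangulate the rest of this square by

$$t_{j-1}s_{j-1}x_j,\qquad t_js_jz_j,$$

$$x_js_{j-1}t_j',\qquad s_{j-1}t_j's_j,\qquad t_j's_jz_j,$$

$$x_jt_{j-1}s_j',\qquad t_{j-1}s_j't_j,\qquad s_j't_jz_j.$$

Let $T$ be the set of all the $t_j$ and $t_j'$, and let $R_j=\{x_i,z_i:i\ge j\}$. For $Z\subseteq R_1$, we follow the contour of $T\cup Z$ entering square $j$ through $t_{j-1}s_{j-1}$.

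- If $x_j\in Z$, it crosses $x_js_{j-1}$, $t_j's_{j-1}$ and $t_j's_j$. It continues to $t_js_j$ if $z_j\in Z$, and ends on the hole otherwise.
- If $x_j\notin Z$, it crosses $t_{j-1}x_j$, $t_{j-1}s_j'$ and $t_js_j'$. It continues to $t_js_j$ if $z_j\notin Z$, and ends on the hole otherwise.

Call square $j$ *open* if $Z$ contains both or neither of $x_j,z_j$. Every strip from $y$ to a vertex of $R_1$ begins with $t_0s_0$. So for $x\in\{x_j,z_j\}\setminus Z$, the triple $(x,y\,|\,T\cup Z)$ is linked exactly when all squares before $j$ are open.

Let $F$ be the set function of $P$, and put $H(Z)=F(T\cup Z)-F((T\cup Z)+y)$. Then

$$H(Z+x)-H(Z)=\delta F(x,y\,|\,T\cup Z).$$

By (F), Lemma 3 and Theorem 3, this increment is at least $\mu=\mu(P)$ if all squares before that of $x$ are open. It is zero otherwise.

We claim that if $Z\subseteq R_1\setminus R_j$ leaves all squares before $j$ open, then

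$$H(Z\cup R_j)-H(Z)\ge(2^{k-j+2}-2)\mu.$$

This is trivial for $j=k+1$. For the downward induction, follow the sequence

$$Z\ \to\ Z\cup R_{j+1}\ \to\ (Z\cup R_{j+1})+x_j\ \to\ Z+x_j\ \to\ Z+x_j+z_j\ \to\ Z\cup R_j.$$

The first and last steps each gain at least $(2^{k-j+1}-2)\mu$, by induction. The second and fourth each gain at least $\mu$. The third leaves $H$ unchanged, because square $j$ is not open. This proves the claim.

Each $-H(Z)$ is the $y$-coordinate of a vertex of $P$. Taking $j=1$ gives $W(P)\ge(2^{k+1}-2)\mu$. $\square$
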